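\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{High-Precision Equilibria of Buffered Multiple Access Games with Markov Fading:
Polynomial for One User Type, CLS-Complete for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ transmitters with finite buffers and Markov fading channels that share one
receiver. Each sees only its own state, and chooses a stationary power and admission policy
to maximize its Shannon rate under average constraints. Narayanan and Theagarajan showed
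that, with finitely many user types, linear programming gives an equilibrium once $N$ passes
an unspecified threshold. We determine the complexity of finding an $\epsilon$-Nash
equilibrium for a prescribed $N$. With one type, it can be found in time polynomial in the
size of the type, $\log N$ and $\log(1/\epsilon)$. With two types and $\epsilon$ given in
binary, the problem is CLS-hard for every choice of the two class sizes, and CLS-complete
when the users are listed individually. The hard instances have on-off power, two-packet
buffers and gains in $[1/2,1]$. Their two types differ only in specially designed fading
transition matrices. Even locating an equilibrium policy to within an inverse-polynomial
distance is CLS-hard. On the other hand, an $\epsilon$-equilibrium can always be found in
time polynomial in the size of the types, $N$ and $1/\epsilon$. We also show that, if the
gains may have arbitrary dynamic range, the model realizes every finite exact potential game
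up to dominated policies, and a different game can be prescribed for each subset of users.
\end{abstract}

\section{Introduction}

A wireless network without a central controller relies on its users to find their own
operating point. Nash equilibrium is the usual model of that point. It is useful as a design
rule only if it can be computed when the network is large.

Lai and El Gamal \cite{Lai} studied the power control game on the fading multiple access
channel when every user knows all the gains. He, Debbah and Altman \cite{He} let each user
know only its own gain, and proved that the equilibrium is unique for continuous powers.
Altman et al.\ \cite{Globe,Proof} considered discrete powers, finite buffers and admission
control, and proved that stationary equilibria exist. Algorithms for this model were given
by Narayanan and Sharma \cite{NS}.

Narayanan and Theagarajan \cite{NT} took up the cost of computation. They showed that the
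game has a potential and that best responses converge, but each step of their algorithm takes
time exponential in the number $N$ of users. To avoid this cost they introduced infinitely
invariant Nash equilibria. If there are finitely many user types, each user solves a short
sequence of linear programs, and the resulting policies form an equilibrium for all
$N\geq N^*$. They give no bound on $N^*$. In their experiments, which use identical users,
$N^*\leq4$.

Lower bounds are known for games whose payoffs can be chosen freely. Etesami \cite{Etesami}
observed that stochastic games with independent chains and arbitrary rewards are PPAD-hard.
For potential games the relevant class is CLS \cite{DP}, which equals
$\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{GD} and is intractable under cryptographic assumptions
\cite{HY}. Complete problems include mixed equilibria of congestion games \cite{BR},
Karush--Kuhn--Tucker (KKT) points of quadratic programs \cite{QP}, symmetric equilibria of
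symmetric common-payoff games \cite{GH}, and equilibria of network coordination games
\cite{APY}. Leditzky et al.\ \cite{Led} proved that computing the capacity region of a
general discrete multiple access channel is NP-hard.

However, these reductions write the hard instance into the rewards, the interaction graph or
the input-output law of the channel. The wireless game offers none of this freedom. Its
reward is Shannon's formula, its queue recursion is fixed, and its users interact through one
number, the total received power. To our knowledge its complexity was open. We prove the
following results, all for stationary policies.

\begin{itemize}
\item With one user type, no threshold is needed. For every $N$, a symmetric
$\epsilon$-equilibrium is computable in time polynomial in the size of the type, $\log N$ and
$\log(1/\epsilon)$ (Theorem~\ref{thm:one}).
\item With two types and general Markov fading, the same problem is CLS-hard, whatever the
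two class sizes are. So is finding an equilibrium policy to within an inverse-polynomial
Euclidean distance (Theorem~\ref{thm:two}). This is our main result.
\item For any types, time polynomial in their size, $N$ and $1/\epsilon$ suffices. When the
users are listed individually, the problem is in CLS (Theorem~\ref{thm:upper}).
\item With unrestricted gains, the potential theorem of \cite{NT} has a converse. Every
finite exact potential game arises from this model once dominated policies are removed
(Theorem~\ref{thm:univ}).
\end{itemize}

Several tools are borrowed. The Laplace transform formula for ergodic rates is standard
\cite{Hamdi}. Our reduction starts from the theorem of \cite{QP} and uses imitation between
players, as in \cite{BR}. Approximating a square by repeated folding is an idea from
\cite{Yar}, and Anagnostides et al.\ \cite{Fixed} used it to move quadratic terms into a
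freely designed strategy polytope. Here we show that a two-packet buffer performs the
folding, and that the logarithm in Shannon's formula supplies any required coupling between
the users.

{\em Notations:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The policies of the users
other than $i$ are denoted by $z_{-i}$. The unit mass at $h$ is $\delta_h$, and the Laplace
transform of a signed measure $\mu$ is $\hat\mu(s)=\int e^{-sh}\mu(dh)$. Norms without a
subscript are Euclidean, or spectral for matrices. Logarithms are natural.

\section{System model}

We use the model of \cite{Globe,NT}, with the noise variance normalized to one. The gain
$h_i$ of user $i$ is an irreducible Markov chain on a finite set $\cH_i\subset[0,\infty)$.
Its queue length is $q_i\in\{0,\dots,Q_i\}$. In each slot the user observes $(h_i,q_i)$. It
then selects a power $p_i$ from a finite set $\cP_i\subset[0,\infty)$ containing $0$, and an
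admission decision $c_i\in\{0,1\}$. If $w_i$ packets arrive, the next queue length is
\begin{equation}\label{eq:queue}
q_i'=\min\bigl((q_i+c_iw_i-1_{\{p_i>0\}})^+,\,Q_i\bigr).
\end{equation}
Arrivals are i.i.d.\ over slots with law $F_i$. All arrival and fading processes are
independent of each other. The average power may not exceed $\overline P_i\geq0$, and the
average queue length may not exceed $\overline Q_i\geq0$. The received power of user $i$ is
\[
X_i=h_ip_i1_{\{q_i>0\}}.
\]
The \emph{type} of a user consists of $\cH_i$, the fading transition matrix, $\cP_i$, $Q_i$,
$F_i$, $\overline P_i$ and $\overline Q_i$. In computational statements, the states and
actions are listed explicitly, and all data are rationals written in binary.

\section{Problem Formulation}

As in \cite{NT}, we identify a stationary policy with its occupation measure. Thus the
strategy set $\cZ_i$ is the polytope of probability distributions $z_i(h,q,c,p)$ that satisfy
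the two average constraints and the balance equations. The balance equations say that the
next state has the same law as the current state. For a set $\cN$ of $N$ users, the game
$\Gamma_\cN$ has payoffs
\[
T_i(z)=\E\log\Bigl(1+\frac{X_i}{1+\sum_{j\neq i}X_j}\Bigr).
\]
Here the $X_j$ are independent, and $X_j$ has the law $\mu_j$ induced by $z_j$.

\begin{defn}[$\epsilon$-Nash equilibrium]
A policy $z_i\in\cZ_i$ is an $\epsilon$-best response to $z_{-i}$ if
$T_i(z_i',z_{-i})\leq T_i(z)+\epsilon$ for all $z_i'\in\cZ_i$. A profile is an $\epsilon$-NE
if this holds for every user. It is a Nash equilibrium if it is a $0$-NE.
\end{defn}

Our lower bounds are reductions from the following problem.

\begin{defn}[QP-KKT]
The input is a rational symmetric $d\times d$ matrix $A$, a rational vector $b$, and a
tolerance $\tau=2^{-J}$ written in binary, where $J\geq1$. Let
$f(v)=\frac12v^{\mathsf T}Av+b\cdot v$. The task is to find $v\in[-1,1]^d$ such that
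$\partial_jf(v)\leq2\tau$ whenever $v_j<1$, and $\partial_jf(v)\geq-2\tau$ whenever $v_j>-1$.
\end{defn}

QP-KKT is CLS-hard. This is the main theorem of \cite{QP}, combined with Lemma~A.1 there and
an affine change of variables.

\section{Computation of Nash equilibria}

It is shown in \cite{NT} that a unilateral deviation of user $i$ changes $T_i$ by the same
amount as the potential
\begin{equation}\label{eq:pot}
\Phi(z)=\E\log\Bigl(1+\sum_{i\in\cN}X_i\Bigr)
=\int_0^\infty e^{-s}\Bigl(1-\prod_{i\in\cN}\hat\mu_i(s)\Bigr)\frac{ds}{s}.
\end{equation}
The second expression follows from $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$. It replaces
a sum over all joint states by a one-dimensional integral, and this removes the exponential
cost of a best response.

\begin{thm}[Upper bounds]\label{thm:upper}
Let the users be listed individually in the input.
\begin{enumerate}
\item An $\epsilon$-NE can be found in time polynomial in the input length and $1/\epsilon$.
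\item With $\epsilon$ given in binary, finding an $\epsilon$-NE is in CLS.
\end{enumerate}
\end{thm}

\subsection{Potential games}

One might hope that a single receiver imposes more strategic structure than the existence of
a potential. The next theorem shows that it does not. Recall that a finite game is an exact
potential game if one function of the action profile records the payoff change of every
unilateral deviation.

\begin{thm}[Universality]\label{thm:univ}
Fix $n,m\geq1$. For every nonempty $\cN\subseteq[n]$, let $G_\cN$ be an arbitrary exact
potential game with player set $\cN$ and action set $[m]$ for each player. Then there are $n$
users with the following properties. They have one-packet buffers, powers $\{0,1\}$ and one
arrival per slot. They differ only in their real-valued fading transition matrices. Each user
$i$ has a convex set $\cZ_i^\circ\subseteq\cZ_i$ and an affine map $\sigma_i$ from
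$\cZ_i^\circ$ onto the mixed strategies on $[m]$, such that for every $\cN$:
\begin{enumerate}
\item each policy outside $\cZ_i^\circ$ is strictly dominated in $\Gamma_\cN$ by a policy in
$\cZ_i^\circ$;
\item on $\prod_{i\in\cN}\cZ_i^\circ$, every unilateral deviation changes the deviator's rate
by exactly the amount by which it changes that player's expected payoff in $G_\cN$.
\end{enumerate}
In particular, the Nash equilibria of $\Gamma_\cN$ are exactly the preimages of the mixed
equilibria of $G_\cN$.
\end{thm}

Monderer and Shapley \cite{MS} represented finite potential games as congestion games with
many resources and freely chosen costs. Theorem~\ref{thm:univ} uses one resource and a fixed
reward. In exchange, it needs many channel states and a very large range of gains.

The games $G_\cN$ need not be related to each other. For example, action $1$ can be strictly
dominant for every proper subset of the users, while action $2$ is strictly dominant when all
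$n$ are present. For non-identical users, invariance observed on small populations therefore
does not certify invariance on larger ones.

\section{Games with large number of users}

We now describe a population by its types and their multiplicities, so that $N$ may be
exponential in the input length. A profile is \emph{symmetric} if all users employ the same
policy.

\begin{thm}[One type]\label{thm:one}
Let $N\geq2$ users have the same type.
\begin{enumerate}
\item The function $\Psi(z)=\Phi(z,\dots,z)$ is concave, and its maximizers are exactly the
symmetric Nash equilibria. All of them induce the same law of received power.
\item A symmetric $\epsilon$-NE can be found in time polynomial in the size of the type,
$\log N$ and $\log(1/\epsilon)$.
\end{enumerate}
\end{thm}

This is special to the wireless game, since symmetric equilibria of general symmetric
potential games are CLS-hard to find \cite{GH}. The advantage disappears as soon as there is
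a second type.

\begin{thm}[Two types]\label{thm:two}
Let $I$ be an instance of QP-KKT, let $n_1,n_2\geq1$ be arbitrary, and put $N=n_1+n_2$. In
time polynomial in $|I|$ and $\log N$, one can construct two types and a rational
$\epsilon>0$ with the following properties.
\begin{enumerate}
\item Both types have $Q=2$, $\cP=\{0,1\}$, $\overline P=1$ and three arrivals in each slot.
They have the same $\overline Q$ and the same gain set $\cH\subset[1/2,1]$.
\item Consider any $\epsilon$-NE of the game with $n_1$ users of type $1$ and $n_2$ users of
type $2$. Users of the same type may employ different policies. Given any rational vector
within Euclidean distance $1/(400|\cH|)$ of the policy of a type-$2$ user, one can solve $I$
in polynomial time.
\end{enumerate}
Hence finding an $\epsilon$-NE, with $\epsilon$ in binary, is CLS-hard for every choice of
class sizes. It is CLS-complete when the users are listed individually, already for $N=2$.
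\end{thm}

The choice $n_2=1$ shows that changing a single user is enough to lose
Theorem~\ref{thm:one}. The choice $n_1=n_2=2^{|I|}$ gives hard instances with
$N\geq2^{S^c}$, where $S$ is the description length of the two types and $c>0$ is an absolute
constant. So, unless every CLS problem is solvable in polynomial time, no polynomial-time rule
can produce equilibrium policies for all populations of even this size. This includes the
linear programs of \cite{NT}.

The tolerance $\epsilon$ in Theorem~\ref{thm:two} is exponentially small. By
Theorem~\ref{thm:upper}, an inverse-polynomial tolerance is easy for polynomially many users.
The \emph{answer}, however, need not be precise. Every exact equilibrium is an $\epsilon$-NE,
so it is CLS-hard to locate an exact equilibrium policy even to within $1/(400|\cH|)$. This
is the metric in which policies are compared in \cite{NT}.

The proof has three parts. First, the queue constraint makes each user transmit in bursts of
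two slots. Bursts cannot overlap, and a suitable fading chain turns this restriction into a
polytope that describes a parabola with exponential accuracy. Second, the second-order term
of \eqref{eq:pot} is given by an inner product on perturbations of the received-power law,
and we perturb along an orthonormal basis for it. Third, the type-$1$ users are made to
cancel the total perturbation of the type-$2$ users. What then remains of the potential, for
each type-$2$ user, is a copy of $f$.

The construction has two further consequences. For the second, note that $\Phi(z)$ is the
ergodic sum rate of the profile $z$ under successive cancellation.

\begin{cor}\label{cor:two}
Consider two users with the parameters in part 1 of Theorem~\ref{thm:two}.
\begin{enumerate}
\item There are games with arbitrarily large $|\cH|$, and initial profiles, from which every
sequence of exact best responses needs $2^{\Omega(|\cH|)}$ updates to reach a Nash
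equilibrium.
\item Computing $\max\{\Phi(z):z\in\cZ_1\times\cZ_2\}$ to an accuracy given in binary is
NP-hard.
\end{enumerate}
\end{cor}

\section{Conclusions}

For high-precision stationary equilibria of the buffered multiple access game, the boundary
between easy and hard lies between one user type and two. It lies there for every population
size. Moderate accuracy in the rates is attainable in time polynomial in the number of users.
With unrestricted gains, the model contains all finite exact potential games.

Our lower bounds are worst-case results and use fading chains with designed memory. They do
not cover i.i.d.\ fading or the birth--death chains simulated in \cite{NT}. We leave the
complexity of these cases with two types open.

\appendices

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:one}}

Let $Y=2+\sum_i\max\cH_i\cdot\max\cP_i$, so that $0\leq\Phi\leq\log Y$. We may assume that
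$\epsilon\leq1$. Here and in Appendix~\ref{app:two}, the lemmas follow the proofs that use
them.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
1) Start from a vertex of each $\cZ_i$. The coefficients of the linear function
$T_i(\cdot,z_{-i})$ are differences of expectations of the kind in Lemma~\ref{lem:eval}.
Compute them to within $\epsilon/8$, and solve each user's linear program. If some user has
an estimated gain above $\epsilon/2$, move that user to an optimal vertex and repeat. Such a
move raises $\Phi$ by more than $\epsilon/4$, so there are at most $4\log Y/\epsilon$ moves.
At termination every true gain is at most $3\epsilon/4$. All iterates are vertices, so they
have polynomial bit length.

2) Round the coefficients in \eqref{eq:quad} to rationals. This gives a polynomial
$\tilde\Phi$ that is within $\epsilon/4$ of $\Phi$ on $\prod_i\cZ_i$. Up to a constant, it is
a sum of polynomially many products of $N$ linear forms, one form for each user. Hence
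$\tilde\Phi$ and its gradient have polynomial-size arithmetic circuits of multiplicative
depth $O(\log N)$, and Lipschitz bounds of polynomial bit length. For such circuits, finding
an approximate KKT point over a bounded rational polytope is in CLS \cite{GD}. At a KKT point
with tolerance $\epsilon/4$, we have
$\nabla\tilde\Phi(z)\cdot(z'-z)\leq\frac\epsilon4\|z'-z\|$ for all feasible $z'$. Now
$\tilde\Phi$ is affine in each $z_i$, and $\cZ_i$ has diameter less than $2$. So a unilateral
deviation raises $\tilde\Phi$ by at most $\epsilon/2$, and $\Phi$ by at most $\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
1) Let $\mu_z$ be the law of received power under $z$. It is linear in $z$, and
\eqref{eq:pot} gives
\[
\Psi(z)=\int_0^\infty e^{-s}\bigl(1-\hat\mu_z(s)^N\bigr)\frac{ds}s .
\]
The function $t^N$ is strictly convex on $[0,1]$. So $\Psi$ is concave, and any two
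maximizers have the same Laplace transform, hence the same law. Since $\Phi$ is symmetric and
multilinear, the derivative of $\Psi$ at $z$ in the direction $z'-z$ is
\begin{equation}\label{eq:dir}
N\bigl[T_1(z',z,\dots,z)-T_1(z,z,\dots,z)\bigr].
\end{equation}
Thus $z$ maximizes $\Psi$ if and only if it is a symmetric equilibrium.

2) We have $|\hat\mu_{z'}(s)-\hat\mu_z(s)|\leq sY/N$. So the second derivative of
$\theta\mapsto\Psi(z+\theta(z'-z))$ is at most $Y^2$ in absolute value. Suppose the bracket
in \eqref{eq:dir} exceeds $\epsilon$. Then the step $\theta=\epsilon/Y^2$ raises $\Psi$ by at
least $\epsilon^2/(2Y^2)$. It therefore suffices to maximize $\Psi$ to within
$\epsilon^2/(3Y^2)$.

Replace $\Psi$ by the sum in \eqref{eq:quad}, and continue $t^N$ outside $[0,1]$ by its
tangents at $0$ and $1$. The result is concave on the whole space and can be evaluated to any
precision in polynomial time. The ellipsoid method, run in the affine hull of the rational
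polytope $\cZ_1$, maximizes such a function in time polynomial in the input length and the
number of bits of accuracy \cite[Ch.~4]{GLS}.
\end{IEEEproof}

\begin{lemma}\label{lem:eval}
Let $Y\geq2$ and let $\beta$ be a positive integer. There are $\mathrm{poly}(\beta,\log Y)$
nodes $s_k>0$ and weights $\alpha_k\in[0,1]$ such that
\begin{equation}\label{eq:quad}
\Bigl|\E\log\Bigl(1+\sum_iX_i\Bigr)-\sum_k\alpha_k\Bigl(1-\prod_i\hat\mu_i(s_k)\Bigr)\Bigr|
\leq2^{-\beta}
\end{equation}
for all independent $X_i\geq0$ with laws $\mu_i$ and $1+\sum_iX_i\leq Y$. For finitely
supported rational laws, with multiplicities given in binary, the expectation can be computed
to $\beta$ bits in time polynomial in $\beta$ and the input length.
\end{lemma}

\begin{IEEEproof}
For $1\leq y\leq Y$, we have $\log y=\int_{\mathbb R}\psi(t)\,dt$, where
$\psi(t)=\exp(-e^t)-\exp(-ye^t)$. On the strip $|\operatorname{Im}t|\leq\pi/3$,
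\[
|\psi(t)|\leq|e^t|\int_1^y\exp(-u|e^t|/2)\,du .
\]
So $\psi$ tends to zero uniformly at both ends of the strip, and $|\psi|$ has integral at
most $2\log Y$ on each horizontal line in it. For an analytic function with these properties,
the trapezoidal rule with step $\rho$ has error at most $4\log Y/(e^{2\pi^2/(3\rho)}-1)$
\cite[Thm.~5.1]{TW}. Take $\rho\leq1$ with $1/\rho=O(\beta+\log Y)$.

On the real line, $0\leq\psi(t)\leq\min(Ye^t,\exp(-e^t))$. So we may keep only the nodes with
$|k\rho|=O(\beta+\log Y)$. Put $s_k=e^{k\rho}$ and $\alpha_k=\rho e^{-s_k}$. Substituting
$y=1+\sum_iX_i$ and taking expectations gives \eqref{eq:quad}. All factors lie in $[0,1]$, so
their powers can be computed by repeated squaring with polynomially many bits.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:univ}}

\begin{IEEEproof}
Regard an action profile of $G_\cN$ as a set $a=\{(i,a_i):i\in\cN\}$ of user--action pairs.
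Let $\mathcal A$ be the collection of all these sets, over all nonempty $\cN$. Let
$\varphi(a)$ be the value at $a$ of a fixed potential of the corresponding game. Choose
$K\geq n|\mathcal A|$ such that $m$ divides $K+1$. The gains are $h^0=0$ and $h^t=\exp(Ht)$
for $1\leq t\leq K$, where $H>0$ is chosen last. We call $t$ the level of $h^t$, and divide
the levels into $m$ classes of equal size. Let $\overline P=1$ and $\overline Q=1/(2m)$.

\emph{Step 1: the buffer selects a mixed strategy.} From every state of class $k$, let the
next gain of user $i$ have a law $\nu_{i,k}$ all of whose entries are at least $1/(2(K+1))$.
Each class then has stationary probability at least $\overline Q$. For $z_i\in\cZ_i$, put
$x_k=z_i(\text{class }k,\ q'=1)$. The balance equations give
\begin{equation}\label{eq:bal1}
z_i(h,\ q=1)=\sum_kx_k\nu_{i,k}(h),\qquad\sum_kx_k=z_i(q=1)\leq\overline Q .
\end{equation}
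Let $\cZ_i^\circ$ consist of the policies with $\sum_kx_k=\overline Q$ and
$z_i(h>0,q=1,p=0)=0$. Let $\sigma_i(z_i)=x/\overline Q$. Under such a policy, the law of
$X_i$ is the $\sigma_i(z_i)$-mixture of the laws
\begin{equation}\label{eq:mix}
\mu_{i,k}=(1-\overline Q)\delta_0+\overline Q\,\nu_{i,k}.
\end{equation}
Every mixed strategy $\sigma$ occurs. Indeed, take $p=q$, so that $q'=c$. In class $k$, admit
with probability $\overline Q\sigma_k$ divided by the stationary probability of that class.

If $z_i\notin\cZ_i^\circ$, choose $\sigma$ with $\overline Q\sigma\geq x$. By
\eqref{eq:bal1}, the corresponding policy puts at least as much mass as $z_i$ on each
positive value of $X_i$, and more on some value. This proves part 1. Since $\Phi$ is
multilinear, part 2 follows if we can choose the laws so that
\begin{equation}\label{eq:goal}
\Phi(a):=\E\log\Bigl(1+\sum_{\alpha\in a}X_\alpha\Bigr)
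=\varphi(a)+\text{a constant depending only on }|a|
\end{equation}
for all $a\in\mathcal A$. Here the $X_\alpha$ are independent with laws $\mu_\alpha$.

\emph{Step 2: prescribing the expected highest level.} Let
$B_t=1-\overline Q+\overline Q(t+1)/(K+1)$. This is the distribution function of the level
under \eqref{eq:mix} when $\nu_{i,k}$ is uniform. For each $a\in\mathcal A$, call one pair in
$a$ its leader. Choose levels $t(a,r)\in\{0,\dots,K-1\}$, all distinct, for $a\in\mathcal A$
and $r\in[n]$. Given $\xi\in\mathbb R^{\mathcal A\times[n]}$, define for each pair $\alpha$
\[
f_\alpha(t(a,r))=\begin{cases}
\xi_{a,r}&\text{if $\alpha$ is the leader of $a$},\\
1&\text{if $\alpha$ is another element of $a$},\\
0&\text{if }\alpha\notin a.
\end{cases}
\]
Let $f_\alpha$ vanish at all other levels. Put
\[
S_{a,N}(\xi)=\sum_{t<K}B_t^N\prod_{\alpha\in a}f_\alpha(t),\qquad a\in\mathcal A,\ N\in[n].
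\]
At level $t(a',r)$ the product vanishes unless $a\subseteq a'$. In that case it equals $1$ or
$\xi_{a',r}$. Hence $\xi\mapsto S(\xi)$ is affine and block triangular with respect to
inclusion. Its diagonal blocks $(B_{t(a,r)}^N)_{N,r}$ are Vandermonde matrices with distinct
positive nodes. So the map is a bijection.

For $w\in[-1,1]^{\mathcal A}$, let $\xi(w)$ be the solution of $S_{a,N}=w_a1_{\{N=|a|\}}$.
Give the level of $X_\alpha$ the distribution function $B_t(1+\eta f_\alpha(t))$. The vectors
$\xi(w)$ are bounded. So we can fix $\eta>0$, independently of $w$ and $H$, such that these
are laws of the form \eqref{eq:mix} with the lower bound required in Step 1. The expected
highest level among the pairs $\alpha\in a$ is
\[
\sum_{t<K}\Bigl(1-B_t^{|a|}\prod_{\alpha\in a}(1+\eta f_\alpha(t))\Bigr)
=C_{|a|}-\sum_{\emptyset\neq a'\subseteq a}\eta^{|a'|}S_{a',|a|}
=C_{|a|}-\eta^{|a|}w_a ,
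\]
where $C_N=\sum_{t<K}(1-B_t^N)$.

\emph{Step 3: exact correction.} If the highest level is $t$, then
$\log(1+\sum_{\alpha\in a}X_\alpha)$ lies between $Ht$ and $Ht+\log(n+1)$. Therefore
\[
\Phi(a)=HC_{|a|}-H\eta^{|a|}w_a+\rho_a(w),
\]
where $\rho_a$ is continuous and $0\leq\rho_a\leq\log(n+1)$. For large $H$, the map
\[
w\longmapsto\Bigl(\frac{\rho_a(w)-\varphi(a)}{H\eta^{|a|}}\Bigr)_{a\in\mathcal A}
\]
sends $[-1,1]^{\mathcal A}$ into itself. By Brouwer's theorem it has a fixed point. At that
point $\Phi(a)=HC_{|a|}+\varphi(a)$ for all $a$, which is \eqref{eq:goal}.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:two} and Corollary \ref{cor:two}}\label{app:two}

We first give the construction. By scaling $f$ and $\tau$ by a power of two, we may assume
that $\|A\|\leq1/(4d)$ and $\|b\|_\infty\leq1/2$. Put $\kappa=1/(2d)$, and let $M$ be the
Cholesky factor with
\[
M^{\mathsf T}M=A+\kappa\,\mathrm{Id}.
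\]
The eigenvalues of this matrix lie in $[1/(4d),3/(4d)]$. Hence $\|Mv\|\leq1$ for
$v\in[-1,1]^d$.

The construction has a rational accuracy parameter $\gamma\in(0,1)$. Let $\ell$ be the least
integer with $d\,4^{1-\ell}\leq\gamma/2$. It also has a small parameter $\eta$. The letter
$C$ denotes bounds of the form $2^{\mathrm{poly}(d,\ell,\log N)}$. They may change from line
to line, but they do not depend on $\eta$, $A$ or $b$. We take
$\eta=2^{-\mathrm{poly}(d,\ell,\log N)}$ so small that
\begin{equation}\label{eq:eta}
C\eta\leq\gamma/100
\end{equation}
for each of the finitely many bounds $C$ below. We set $\epsilon=\eta^3$.

\emph{Labels.} We define a Markov chain $\Lambda$ on a set $\Omega$ of labels. There are $d$
blocks. Block $j$ consists of $\ell$ stages followed by one spacer label. Stage $k$ of block
$j$ has three labels $\omega_{jk}^1,\omega_{jk}^2,\omega_{jk}^3$. Put $R=d\ell$. The chain
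moves as follows.
\begin{itemize}
\item On entering a stage, it goes to $\omega^1$ or $\omega^2$ with probability $1/2$ each.
\item From $\omega^2$ it goes to $\omega^3$ of the same stage.
\item From $\omega^1$ or $\omega^3$ it enters the next stage, or goes to the spacer if
$k=\ell$.
\item From the spacer of block $j<d$ it enters the first stage of block $j+1$.
\item From the last spacer it follows a path of $2R$ further labels, and then enters the
first stage of block $1$.
\end{itemize}
The chain is irreducible. It is aperiodic because it has cycles whose lengths differ by one.
Hence $\mathrm{Id}+\Lambda$ is invertible. Let $\nu$ be the row vector equal to $1/2$ on
stage labels and to $1$ elsewhere, and let $W=\sum_\omega\nu_\omega$. Then $\nu\Lambda=\nu$.
Define
\[
\cX=\Bigl\{x\in\mathbb R^\Omega:\ x\geq0,\ \ x+x\Lambda\leq\nu,\ \
\sum_\omega x_\omega=R\Bigr\}.
\]
Write $x_{jk}^r$ for the entry of $x$ at $\omega_{jk}^r$. Put $\phi_{j0}=1$, and for
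$k\in[\ell]$ put
\[
\phi_{jk}=1-x_{jk}^1-x_{jk}^3,\qquad
e_{jk}=\tfrac12-x_{jk}^2-x_{jk}^3,\qquad
\chi_{jk}=\phi_{j,k-1}^2-(2\phi_{jk}-1)^2+8e_{jk}.
\]
Finally, let
\[
y(x)=(2\phi_{j\ell}-1)_{j\in[d]},\qquad
\cE(x)=\sum_{j,k}4^{k-\ell}\chi_{jk},\qquad
\sigma(x)=\|y(x)\|^2+\cE(x).
\]
By Lemma~\ref{lem:fold}, $\sigma$ is an affine function of $x$.

\emph{Channel.} Let $K=d+2$ and $\theta_l=\frac12+\frac l{2K}$ for $0\leq l<K$. The channel
states are the pairs $(\omega,l)$, and we call $l$ the level. The gain of $(\omega,l)$ is
$\theta_l+\eta^3\iota(\omega)/|\Omega|$, where $\iota$ numbers the labels from $1$ to
$|\Omega|$. These gains are distinct and lie in $[1/2,1]$. We call $\theta_l$ the
\emph{nominal gain}. The transition probability from $(\omega,l)$ to $(\omega',l')$ is
\begin{equation}\label{eq:chan}
\Lambda(\omega,\omega')\Bigl(\frac1K+\pi_\omega(l')\Bigr).
\end{equation}
The rows $\pi_\omega$ depend on the type and are defined below. They belong to the space
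$\mathcal D$ of signed measures of total mass zero on $\{\theta_0,\dots,\theta_{K-1}\}$. We
set $\overline Q=3R/W$. The remaining parameters are those in the theorem.

\emph{Perturbations.} Let
\[
\mu_0=\Bigl(1-\frac{2R}W\Bigr)\delta_0+\frac{2R}{WK}\sum_l\delta_{\theta_l}.
\]
Let $S_n$ be a sum of $n$ independent variables with law $\mu_0$, and let
$\Phi_0=\E\log(1+S_N)$. For $D,D'\in\mathcal D$, define
\[
\lambda(D)=\sum_hD(h)\,\E\log(1+h+S_{N-1}),\qquad
\langle D,D'\rangle=-\sum_{h,h'}D(h)D'(h')\,\E\log(1+h+h'+S_{N-2}).
\]
By Lemma~\ref{lem:basis}, there is $D_0\in\mathcal D$ with $\lambda(D_0)=1$, and there are
$D_1,\dots,D_d\in\ker\lambda$ that are orthonormal for $\langle\cdot,\cdot\rangle$. Define
two affine maps from $\cX$ to $\mathcal D$, one for each type:
\begin{align*}
\Delta^1(x)&=\frac\eta{n_1}\sum_{j=1}^dy(x)_jD_j-\frac{\eta^2}{2n_1^2}\,\sigma(x)D_0,\\
\Delta^2(x)&=-\frac\eta{n_2}\sum_{j=1}^d(My(x))_jD_j
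+\frac{\eta^2}{n_2^2}\Bigl(b\cdot y(x)-\frac\kappa2\sigma(x)\Bigr)D_0 .
\end{align*}
Since $\sum_\omega x_\omega=R$ on $\cX$, each of these maps can be written as
$\Delta(x)=\sum_\omega x_\omega\rho_\omega$ with $\rho_\omega\in\mathcal D$. Let $\rho$ be
the matrix with rows $\rho_\omega$. Let $\pi$ be a rational approximation of
$W(\mathrm{Id}+\Lambda)^{-1}\rho$, with rows in $\mathcal D$ and $\ell_1$ error at most
$\eta^3$ in each row. Then
\begin{equation}\label{eq:pi}
\|\pi_\omega\|_1\leq C\eta,\qquad
\Bigl\|\frac1W\sum_\omega(x+x\Lambda)_\omega\pi_\omega-\Delta(x)\Bigr\|_1\leq\eta^3
\quad(x\in\cX).
\end{equation}
In particular, the brackets in \eqref{eq:chan} are positive, so \eqref{eq:chan} defines an
irreducible Markov chain. By Lemma~\ref{lem:basis}, the whole construction takes polynomial
time.

\emph{The simulated game.} Let $\cN_1$ and $\cN_2$ be the two classes of users. For vectors
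$y_i\in[-1,1]^d$, one for each user, let $\bar y_1$ and $\bar y_2$ be the class averages.
Define
\begin{equation}\label{eq:U}
U(y)=\frac1{n_2^2}\sum_{i\in\cN_2}f(y_i)-\frac12\|M\bar y_2-\bar y_1\|^2 .
\end{equation}
Put $a_i=1/(2n_1^2)$ for $i\in\cN_1$ and $a_i=\kappa/(2n_2^2)$ for $i\in\cN_2$.

For a policy $z_i$, let $\tilde x(z_i)_\omega=Wz_i(\text{label }\omega,\ q'=2)$. Let $x_i$ be
the point of $\cX$ nearest to $\tilde x(z_i)$, and let $y_i=y(x_i)$. Lemma~\ref{lem:burst}
defines a \emph{burst policy} $z^x$ with $\tilde x(z^x)=x$ for each $x\in\cX$. Call a policy
\emph{good} if it is a burst policy, or an $\epsilon$-best response to some profile of the
other users. Lemma~\ref{lem:sim} shows that every profile of good policies satisfies
\begin{equation}\label{eq:key}
\Bigl|\frac{\Phi(z)-\Phi_0}{\eta^2}-U(y)+\sum_ia_i\cE(x_i)\Bigr|\leq C\eta .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
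Put $\delta=\tau^2/32$ and $\gamma=(\delta/(6dN^2))^4$. Then $\ell>J$, and $\ell$ is
polynomial in $|I|$ and $\log N$. Let $z$ be an $\epsilon$-NE. All its policies are good.

\emph{Step 1: deviations.} Let $y'\in[-1,1]^d$. By Lemma~\ref{lem:fold}, user $i$ can deviate
to a burst policy $z^x$ with $y(x)=y'$ and $\cE(x)\leq\gamma/2$. This raises $\Phi$ by at
most $\eta^3$. Apply \eqref{eq:key} before and after the deviation, and use \eqref{eq:eta}.
We obtain
\begin{equation}\label{eq:dev}
U(y',y_{-i})-U(y)+a_i\cE(x_i)\leq\gamma .
\end{equation}
Note that $\cE(x_i)\geq0$, again by Lemma~\ref{lem:fold}.

\emph{Step 2: type $1$ cancels type $2$.} Let $r=M\bar y_2-\bar y_1$. The vector $M\bar y_2$
lies in the cube. For $i\in\cN_1$, take $y'=y_i+\sqrt\gamma\,(M\bar y_2-y_i)$ in
\eqref{eq:dev}. Since $\|M\bar y_2-y_i\|^2\leq4d$, we get
\[
\frac{\sqrt\gamma}{n_1}\,r\cdot(M\bar y_2-y_i)\leq\gamma+2d\gamma .
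\]
Averaging over $i\in\cN_1$ gives $\|r\|^2\leq3dN\sqrt\gamma$.

\emph{Step 3: each type-$2$ user is nearly stationary for $f$.} Fix $i\in\cN_2$ and write
$v=y_i$. As a function of $y_i$, $U$ has gradient $\nabla f(v)/n_2^2-M^{\mathsf T}r/n_2$ and
Hessian $-\kappa\,\mathrm{Id}/n_2^2$. For $v'\in[-1,1]^d$, take $y'=v+\sqrt\gamma\,(v'-v)$ in
\eqref{eq:dev}. We have $\|M(v'-v)\|\leq2$ and $\frac\kappa2\|v'-v\|^2\leq1$. Therefore
\begin{equation}\label{eq:stat}
\nabla f(v)\cdot(v'-v)\leq(n_2^2+1)\sqrt\gamma+2n_2\|r\|\leq6dN^2\gamma^{1/4}=\delta .
\end{equation}
Taking $y'=v$ in \eqref{eq:dev} also gives $\cE(x_i)\leq4dN^2\gamma\leq\delta^2$.

\emph{Step 4: reading a coarse approximation.} Fix a block $j$, and write $\phi_k$ for
$\phi_{jk}(x_i)$. Let $V(t)=|2t-1|$, and let $V^k$ be its $k$th iterate. By
Lemma~\ref{lem:fold} and the bound on $\cE(x_i)$,
\[
|\phi_{\ell-k-1}-V(\phi_{\ell-k})|\leq2^k\delta\qquad(0\leq k<\ell).
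\]
Since $V$ is $2$-Lipschitz, induction gives
\[
|\phi_{\ell-k}-V^k(\phi_\ell)|\leq k2^{k-1}\delta\leq1/32\qquad(0\leq k\leq J).
\]

Suppose we are given a vector within distance $1/(400|\cH|)$ of $z_i$. The quantity
$1-\phi_{jk}(\tilde x(z_i))$ is $W$ times a sum of at most $24K$ entries of $z_i$. As
$W\sqrt{24K}\leq5|\cH|$, we know this quantity to within $1/80$. By Lemma~\ref{lem:round},
$\|x_i-\tilde x(z_i)\|_1\leq1/80$. Hence we obtain an estimate of $V^k(\phi_\ell)$ with error
at most $1/16$, for each $0\leq k\leq J$.

Call $j$ \emph{extreme} if the estimates for $k=1,\dots,J$ are all at least $3/4$. Put
$t=1-|v_j|$, so that $V(\phi_\ell)=1-t$.
\begin{itemize}
\item Suppose $j$ is extreme. Then $V^k(\phi_\ell)\geq11/16$ for $1\leq k\leq J$. This forces
$V^k(\phi_\ell)=1-2^{k-1}t$ for these $k$, and so $t\leq\tau$. The estimate for $k=0$ reveals
the sign $s_j$ of $v_j$. Moving $v_j$ inward by one unit in \eqref{eq:stat} gives
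$s_j\partial_jf(v)\geq-\delta\geq-\tau$.
\item Suppose $j$ is not extreme. Then $t>\tau/4$, because otherwise
$V^k(\phi_\ell)=1-2^{k-1}t\geq7/8$ for $1\leq k\leq J$. Moving $v_j$ by $\pm\tau/4$ in
\eqref{eq:stat} gives $|\partial_jf(v)|\leq4\delta/\tau\leq\tau$.
\end{itemize}

\emph{Step 5: solving $I$.} Consider the following linear system in $u\in[-1,1]^d$:
\[
u_j=s_j\ \text{ and }\ s_j\partial_jf(u)\geq-2\tau\quad(j\text{ extreme}),\qquad
|\partial_jf(u)|\leq2\tau\quad(j\text{ not extreme}).
\]
Round the extreme coordinates of $v$ to their signs. This changes each partial derivative by
at most $\|A\|\sqrt d\,\tau\leq\tau$, so the rounded vector satisfies the system. Hence linear
programming finds a solution, and every solution solves $I$. This proves part 2 and the
hardness claim. Membership in CLS is part 2 of Theorem~\ref{thm:upper}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:two}]
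Use the construction with $n_1=n_2=1$.

1) Take $d=1$, $A=0$, $b=2^{-J}$ and $\gamma=b^2/16$. Then $|\cH|=\Theta(J)$. In the
variables $u=y_1/M$ and $v=y_2$, we have $U=bv-\frac14(u-v)^2$. Start from burst policies with
$u=v=-1$. All later policies are good, and \eqref{eq:dev} applies to each best response
against the policy to which it responds.

The maximizer of $U$ in $u$ is $v$. The maximizer in $v$ is the point of $[-1,1]$ nearest to
$u+2b$. By \eqref{eq:dev}, a best response lies within $2\sqrt\gamma=b/2$ of the relevant
maximizer. Hence an update raises $\max(u,v)$ by at most $3b$. At an equilibrium,
$u\geq v-b/2$ and $v\geq\min(1,u+2b)-b/2$. These inequalities force $v\geq1-b/2$. So at least
$2^J/3$ updates are needed.

2) The maximum of $U$ equals the maximum of $f$ on the cube. A maximizer of $\Phi$ is a Nash
equilibrium, so \eqref{eq:key} applies to it. It also applies to burst policies that
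represent a maximizer of $U$ with $\cE\leq\gamma/2$. Since $a_1+a_2\leq1$, we obtain
\[
\bigl|\eta^{-2}(\max\Phi-\Phi_0)-\max f\bigr|\leq\gamma .
\]
The number $\Phi_0$ can be computed by Lemma~\ref{lem:eval}. Let $f$ be a small positive
multiple of $\sum(v_j-v_k)^2$, summed over the edges $\{j,k\}$ of a graph. Then $\max f$ is a
known multiple of the size of a maximum cut, which is NP-hard to compute.
\end{IEEEproof}

\begin{lemma}[Folding]\label{lem:fold}
The function $\sigma$ is affine. On $\cX$ we have $\phi_{jk}\in[0,1]$ and
\[
\chi_{jk}\geq\bigl(\phi_{j,k-1}-|2\phi_{jk}-1|\bigr)^2 .
\]
For each $y\in[-1,1]^d$, there is $x\in\cX$ with $y(x)=y$ and
$\cE(x)\leq d\,4^{1-\ell}\leq\gamma/2$.
\end{lemma}

\begin{IEEEproof}
Fix a block and omit $j$. Its contribution to $\sigma$ is an affine function plus
\[
4\phi_\ell^2+\sum_{k=2}^\ell4^{k-\ell}\phi_{k-1}^2-\sum_{k=1}^\ell4^{k+1-\ell}\phi_k^2 ,
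\]
and this expression is zero.

Let $x\in\cX$. Since $0\leq x\leq\nu$, we have $\phi_k\in[0,1]$. The constraints at the three
labels of stage $k$ give $x_k^1\leq\phi_{k-1}/2$, $x_k^2\leq\phi_{k-1}/2$ and $e_k\geq0$. Also
$2\phi_k-1=2(x_k^2-x_k^1)+2e_k$. Hence $|2\phi_k-1|\leq\phi_{k-1}+2e_k$, and so
$(2\phi_k-1)^2-\phi_{k-1}^2\leq4e_k$. It follows that
\[
\chi_k\geq\bigl|\phi_{k-1}^2-(2\phi_k-1)^2\bigr|\geq\bigl(\phi_{k-1}-|2\phi_k-1|\bigr)^2 .
\]

For the last claim, put $\phi_\ell=(1+y_j)/2$, and $\phi_{k-1}=|2\phi_k-1|$ for
$k=\ell,\dots,2$. These values are realized by
\[
x_k^1=(\tfrac12-\phi_k)^+,\qquad x_k^2=(\phi_k-\tfrac12)^+,\qquad x_k^3=\tfrac12-x_k^2 .
\]
Each stage receives mass at most $1$, so all stages together receive at most $R$. Spread the
remaining mass evenly over the $R$ odd positions of the final path. Put zero on its even
positions and on the spacers. The resulting $x$ lies in $\cX$. In each block, $\chi_k=0$ for
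$k\geq2$, and $\chi_1\leq1$.
\end{IEEEproof}

\begin{lemma}[Orthonormal perturbations]\label{lem:basis}
The form $\langle\cdot,\cdot\rangle$ is an inner product on $\mathcal D$. There are
$D_0,\dots,D_d\in\mathcal D$ with $\|D_j\|_1\leq C$ such that $\lambda(D_0)=1$ and
$D_1,\dots,D_d$ is an orthonormal basis of $\ker\lambda$. They can be computed to $\beta$
bits in time polynomial in $\beta$, $d$, $\ell$ and $\log N$.
\end{lemma}

\begin{IEEEproof}
Since $D$ has total mass zero, the integral formula for the logarithm gives
\[
\langle D,D\rangle=\int_0^\infty e^{-s}\hat\mu_0(s)^{N-2}\hat D(s)^2\,\frac{ds}s .
\]
Put $u=e^{-s/(2K)}$ and $P(u)=\sum_lD(\theta_l)u^l$, so that $\hat D(s)^2=e^{-s}P(u)^2$. We
have $\hat\mu_0(s)\geq e^{-s}$ and $|ds/s|=|du|/(u|\log u|)\geq|du|$. Also $s\leq2/N$ when
$u\geq1-1/(2KN)$. Therefore
\[
\langle D,D\rangle\geq e^{-2}\int_{1-1/(2KN)}^1P(u)^2\,du .
\]
The last integral is a positive definite quadratic form in the coefficients of $P$. Its
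matrix is rational, with bit length polynomial in $K$ and $\log N$. By Cramer's rule, its
inverse has norm at most $C$. Thus
\begin{equation}\label{eq:cond}
C^{-1}\|D\|_1^2\leq\langle D,D\rangle\leq\log(1+N)\,\|D\|_1^2 ,
\end{equation}
where the upper bound follows directly from the definition.

Let $E_l=\delta_{\theta_l}-\delta_{\theta_0}$. Then $\lambda(E_1)\geq1/(2K(N+1))$, and we put
$D_0=E_1/\lambda(E_1)$. The $d$ measures $E_l-\lambda(E_l)D_0$, for $2\leq l<K$, form a basis
of $\ker\lambda$. Their restrictions to $\theta_2,\dots,\theta_{K-1}$ are the unit vectors.
So by \eqref{eq:cond}, their Gram matrix has eigenvalues in $[C^{-1},C]$. Orthonormalize them
with the Cholesky factor of this matrix. Lemma~\ref{lem:eval} evaluates $\lambda$ and
$\langle\cdot,\cdot\rangle$ to any precision, and the eigenvalue bounds ensure that only
polynomially many bits are lost.
\end{IEEEproof}

The next two lemmas use the following consequence of the balance equations and
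\eqref{eq:chan}. For a policy $z$ of one user, put
$\tilde t_\omega=Wz(\text{label }\omega,\ q'>0)$. Then
\begin{equation}\label{eq:bal2}
z(\text{level }l,\ q>0)=\frac1W\sum_\omega\tilde t_\omega\Bigl(\frac1K+\pi_\omega(l)\Bigr).
\end{equation}

\begin{lemma}[Burst policies]\label{lem:burst}
For each $x\in\cX$ and each type, there is a feasible policy $z^x$ with $\tilde x(z^x)=x$ and
$\tilde t=x+x\Lambda$ that transmits whenever $q>0$. With nominal gains, its law of received
power is within $\eta^3$ of $\mu_0+\Delta(x)$ in $\ell_1$, where $\Delta$ is the map for that
type.
\end{lemma}

\begin{IEEEproof}
The user transmits exactly when $q>0$, and never admits when $q=2$. When $q<2$ and the label
is $\omega$, it admits with probability $x_\omega/(\nu-x\Lambda)_\omega$, where $0/0$ means
$0$. By \eqref{eq:queue}, an admission leads to $q=2$ and then to $q=1$.

The pair (label, queue) has a stationary law whose masses at $q=2$, $q=1$ and $q=0$ are the
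vectors
\[
x\Lambda/W,\qquad x\Lambda^2/W,\qquad(\nu-x-x\Lambda)\Lambda/W .
\]
These are nonnegative because $x\in\cX$. The policy ignores the level, so one step of
\eqref{eq:chan} extends this law to a stationary law of the full state. The mean queue length
is $3R/W=\overline Q$. The formulas for $\tilde x$ and $\tilde t$ follow from the definition
of the policy. The last claim follows from \eqref{eq:bal2}, \eqref{eq:pi} and
$\sum_\omega\tilde t_\omega=2R$.
\end{IEEEproof}

\begin{lemma}[Good policies are nearly burst policies]\label{lem:round}
If $z_i$ is good, then $\|x_i-\tilde x(z_i)\|_1\leq C\eta^3$. With nominal gains, the laws of
received power under $z_i$ and $z^{x_i}$ differ by at most $C\eta^3$ in $\ell_1$.
\end{lemma}

\begin{IEEEproof}
This is clear for burst policies. So let $z=z_i$ be an $\epsilon$-best response, and omit the
index $i$. Put $m_k=z(q=k)$ and
\[
\beta_1=z(q>0,\,p=0),\qquad\beta_2=z(q=2,\,c=1,\,p=1),\qquad
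\beta_3=\overline Q-m_1-2m_2 .
\]
These three numbers are nonnegative. Let $\beta$ be their sum. We first show that both
distances in the statement are at most $C\beta$, and then that $\beta\leq C\eta^3$.

By \eqref{eq:queue} with $w=3$ and $Q=2$, the event $q'=1$ occurs exactly when $(q,c,p)$ is
$(1,0,0)$ or $(2,0,1)$. Hence the symmetric difference of the events $\{q'=1\}$ and $\{q=2\}$
has probability at most $\beta_1+\beta_2$. Moreover,
\begin{equation}\label{eq:m}
m_1\leq m_2+\beta_1-\beta_2 .
\end{equation}
The balance equations give $Wz(\text{label }\omega,\ q=2)=(\tilde x\Lambda)_\omega$, and the
label has law $\nu/W$. Consequently,
\[
\|\tilde t-\tilde x-\tilde x\Lambda\|_1\leq W\beta,\qquad\tilde t\leq\nu,\qquad
\Bigl|\sum_\omega\tilde x_\omega-R\Bigr|=\frac W3\,|\beta_3+m_1-m_2|\leq W\beta .
\]
So $\tilde x$ violates each constraint of $\cX$ by at most $W\beta$. Hoffman's bound
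\cite{Hoffman} says that the distance to a nonempty polyhedron is at most a constant times
the largest violation. For a rational constraint matrix, Cramer's rule bounds this constant
by $2$ raised to a polynomial in its bit length. With $t=x+x\Lambda$, we obtain
\begin{equation}\label{eq:hoff}
\|x-\tilde x\|_1\leq C\beta,\qquad\|t-\tilde t\|_1\leq C\beta .
\end{equation}
By \eqref{eq:bal2} and the definition of $\beta_1$, the two laws of received power also
differ by at most $C\beta$.

Passing to nominal gains changes every payoff by at most $2N\eta^3$. So with nominal gains,
$z$ is a $C\eta^3$-best response to some interference $Z\in[0,N-1]$. Let
$g_l=\E\log(1+\theta_l/(1+Z))$, and let $\bar g$ be the average of the $g_l$. The rate is an
increasing concave function of the gain that vanishes at zero, and $\theta_l\in[1/2,1]$.
Therefore
\[
\bar g/2\leq g_l\leq2\bar g,\qquad\bar g\geq\log\Bigl(1+\frac1{2N}\Bigr)\geq\frac1{4N}.
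\]
Put $G_\omega=\sum_l\pi_\omega(l)g_l$, so that $|G_\omega|\leq C\eta\,\bar g$. By
\eqref{eq:bal2}, the nominal payoffs satisfy
\[
T(z)\leq\bar g\,(m_1+m_2)+\frac1W\sum_\omega\tilde t_\omega G_\omega-\frac{\bar g}2\beta_1,
\qquad
T(z^x)=\frac23\overline Q\,\bar g+\frac1W\sum_\omega t_\omega G_\omega .
\]
By \eqref{eq:m},
\[
3(m_1+m_2)=2(\overline Q-\beta_3)+m_1-m_2\leq2\overline Q-2\beta_3+\beta_1-\beta_2 .
\]
Combining these relations with \eqref{eq:hoff} and \eqref{eq:eta}, we get
\[
C\eta^3\geq T(z^x)-T(z)
\geq\bar g\Bigl(\frac{\beta_1}6+\frac{\beta_2}3+\frac{2\beta_3}3-C\eta\beta\Bigr)
\geq\frac{\beta}{48N}.
\]
Hence $\beta\leq C\eta^3$.
\end{IEEEproof}

\begin{lemma}[Expansion of the potential]\label{lem:sim}
Every profile of good policies satisfies \eqref{eq:key}.
\end{lemma}

\begin{IEEEproof}
Let $\Delta_i$ be $\Delta^1(x_i)$ or $\Delta^2(x_i)$, according to the type of user $i$.
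Replace all gains by nominal gains, and then replace the law of each $X_i$ by
$\mu_0+\Delta_i$. By Lemmas~\ref{lem:burst} and~\ref{lem:round}, this changes $\Phi$ by at
most $C\eta^3$.

Now expand $\Phi$ multilinearly in the $\Delta_i$. Since $\|\Delta_i\|_1\leq C\eta$, the terms
involving three or more users contribute at most $\log(1+N)\sum_{k\geq3}(NC\eta)^k$. This is
again at most $C\eta^3$. So, up to an error of $C\eta^3$,
\[
\Phi=\Phi_0+\sum_i\lambda(\Delta_i)-\sum_{i<i'}\langle\Delta_i,\Delta_{i'}\rangle .
\]
Put $u_i=y_i/n_1$ for $i\in\cN_1$ and $u_i=-My_i/n_2$ for $i\in\cN_2$. By orthonormality,
$\langle\Delta_i,\Delta_{i'}\rangle$ is within $C\eta^3$ of $\eta^2\,u_i\cdot u_{i'}$. Also
\[
-\sum_{i<i'}u_i\cdot u_{i'}=\frac12\sum_i\|u_i\|^2-\frac12\|\bar y_1-M\bar y_2\|^2 .
\]
Finally, $\sigma(x_i)=\|y_i\|^2+\cE(x_i)$ and $M^{\mathsf T}M=A+\kappa\,\mathrm{Id}$ give
\[
\frac{\lambda(\Delta_i)}{\eta^2}+\frac12\|u_i\|^2=
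\begin{cases}
-a_i\cE(x_i),&i\in\cN_1,\\
f(y_i)/n_2^2-a_i\cE(x_i),&i\in\cN_2 .
\end{cases}
\]
Summing over $i$ and comparing with \eqref{eq:U} proves \eqref{eq:key}.
\end{IEEEproof}

\end{document}
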